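# Superposition in Multi-Head Softmax Attention: Sharp Head Counts, Training Dynamics and Simplex Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Pan, Chen and Yang observed that three softmax heads can solve two in-context regression tasks as well as four heads do. They left the general theory of this *superposition* open. We develop it in the high-dimensional limit, for $N$ linearly independent tasks and $H$ heads with diagonal output-value (OV) circuits and arbitrary key-query (KQ) matrices on the covariates.

The layer can match one optimally tuned gradient step on every task if and only if $H\ge N+1$. At OV norm $B$, its best excess risk then has exact order $B^{-2\lfloor H/N\rfloor}$. Gradient flow from a Gaussian initialization with small logits finds the solution for every $H\ge N+1$. Throughout the superposition regime $N<H<2N$, its excess risk is $\Theta(t^{-1/2})$. With $N+1$ heads, the rescaled weights converge to a simplex, which is regular when the tasks have disjoint supports of equal size.

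> **TL;DR:** Attention heads are the nodes of a finite-difference formula, and the head-to-task ratio is its best order of accuracy.
>
> | Heads | Best excess risk at OV norm $B$ | Superposition | Excess risk at training time $t$ |
> |---|---|---|---|
> | $H\le N$ | at least a constant | insufficient | at least a constant |
> | $N<H<2N$ | $\Theta(B^{-2})$ | necessary | $\Theta(t^{-1/2})$ |
> | $H\ge 2N$ | $\Theta(B^{-2\lfloor H/N\rfloor})$ | unnecessary | $O(t^{-1/2})$ |

## 1 Introduction

One layer of softmax attention can learn linear regression in context, and He et al. (2025) identified the mechanism. A positive head and a negative head, with small KQ weights and large OV weights, together imitate one step of debiased gradient descent (GD).

For $N$ tasks, this mechanism calls for $2N$ heads. Yet in their experiments three heads solved two tasks, with every head working on both. They expected such superposition whenever $2<H<2N$, and posed its training dynamics and solution manifold as an open problem. The problem has three parts:

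- (a) How many heads do $N$ tasks need, and what do further heads buy?
- (b) Does training from random initialization find a superposed solution, and how fast?
- (c) Which of the many superposed solutions does training select?

Our starting point is that a GD predictor is a directional derivative of a softmax head with respect to its KQ matrix, taken at zero. A layer with $H$ heads must therefore approximate $N$ directional derivatives from $H$ shared function evaluations.

### 1.1 Our Contributions

- (a) We determine the head threshold and the exact order of the optimal excess risk for every head count and every pattern of task overlaps (Theorem 3.3). The lower bounds concern the true softmax loss and place no bound on the KQ matrices. For independent tasks, they show that the correct superposition range is $N<H<2N$.
- (b) We prove convergence from random initialization for every head count at which a solution exists, assuming independent tasks. Upper and lower rates match throughout the superposition range (Theorem 3.4).
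- (c) At the minimal head count, we prove that the weights converge after rescaling and identify their geometry (Theorem 3.5).

### 1.2 Related Work

**In-Context Linear Regression.** Linear attention learns one step of preconditioned GD (Zhang et al., 2024). Boursier and Boyer (2025) transfer this result to one softmax head on long prompts. Cui et al. (2024) show that two softmax heads outperform one.

**Multiple Heads and Superposition.** Sagitova et al. (2026) study head specialization in single-location regression. Petit et al. (2026) give conditional global convergence results for infinitely many heads. Hsu and Xu (2026) bound head counts for discrete multi-task problems. Elhage et al. (2022) observed polytope arrangements of superposed features in toy autoencoders.

**Comparison with Related Work.** Three works are closest to ours.

- He et al. (2025) supply the model, the single-task approximate loss, its Taylor expansion and the two-head construction. Their treatment of the dynamics is heuristic, and their treatment of superposition is experimental.
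- Chen et al. (2024) prove convergence for multi-task softmax attention from an initialization aligned with the tasks. Their flow assigns one head to each task, so it produces kernel regressors and no superposition.
- Martinelli et al. (2025) describe channels to infinity in feed-forward networks, along which two neurons merge into a finite difference. They leave the full description of channels with more neurons open. For attention, we prove that training enters such a channel, and we find its rate and limiting shape.

**Notation.** Let $\mathbf 1\in\mathbb R^H$ be the all-one vector and $\Pi=I-\mathbf 1\mathbf 1^\top/H$. On $d\times d$ matrices, norms and gradients refer to the inner product $\langle A,A'\rangle=\operatorname{tr}(A^\top A')/d$. All other unmarked norms are Euclidean. We write $A^+$ for the pseudoinverse.

## 2 Preliminaries

**Data Distribution.** Task $n\in[N]$ has a nonempty support $S_n\subseteq[d]$ with coordinate projection $P_n$. Draw $\beta\sim\mathcal N(0,I_d/d)$ and $x_1,\dots,x_L,x_q\sim\mathcal N(0,I_d)$ independently. The response $y_{\ell,n}$ is $\beta^\top P_nx_\ell$ plus independent $\mathcal N(0,\sigma^2)$ noise. Let $X\in\mathbb R^{L\times d}$ have rows $x_\ell^\top$.

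We let $d\to\infty$ while fixing $N$, $H$, $\sigma$, the ratio $\xi=d/L$, and the fraction of coordinates in each cell of the Venn diagram of the supports. Define
$$\Omega_{nm}=|S_n\cap S_m|/d,\qquad r=\operatorname{rank}\Omega .$$
The tasks are *independent* if $r=N$, that is, if $P_1,\dots,P_N$ are linearly independent. This includes disjoint supports and the overlapping example of He et al.

**One-Layer Multi-Head Softmax Attention.** Head $h$ has a KQ matrix $W_h\in\mathbb R^{d\times d}$ and an OV vector $m_h\in\mathbb R^N$. Put $M=(m_1,\dots,m_H)\in\mathbb R^{N\times H}$. The predictor and its loss are
$$\hat y_{q,n}=\sqrt d\sum_{h=1}^H m_{nh}\sum_{\ell=1}^L\pi_{h\ell}\,y_{\ell,n},\qquad \pi_h=\operatorname{smax}\big(XW_hx_q/\sqrt d\big),\qquad \mathcal L=\mathbb E\|\hat y_q-y_q\|^2. \tag{1}$$
Thus the OV circuit is diagonal and the blocks mixing covariates with responses vanish, as He et al. observe in trained models. No structure is imposed on $W_h$. A model has *no superposition* if every $m_h$ has at most one nonzero entry.

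The loss in (1) is unchanged if each task has its own independent copy of $\beta$. In that version, the symmetries $y_{\cdot,n}\mapsto-y_{\cdot,n}$ force the gradients of all omitted entries to vanish, so (1) is preserved when those entries are trained too.

**Training Setup.** Fix a logit scale $\epsilon>0$ and an initialization scale $\alpha>0$. Write $M=U/\epsilon$ and $W_h=\epsilon V_h$. Initialize all entries independently, with law $\mathcal N(0,1)$ in $U$ and $\mathcal N(0,\alpha^2/d)$ in $V_h$. The initialization does not depend on the supports.

We run ordinary gradient flow on the entries of $\sqrt d\,U$ and $V_1,\dots,V_H$. After a linear change of time, it reads
$$\dot M=-\nabla_M\mathcal L,\qquad \dot W=-\kappa\nabla_W\mathcal L,\qquad \kappa=\epsilon^4. \tag{2}$$

## 3 Mechanistic Interpretation: Expressivity and Training Dynamics

### 3.1 Simplification of the Attention Model

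Set $\lambda_n=\xi(\Omega_{nn}+\sigma^2)$. The multi-task version of the approximate loss of He et al. is
$$\tilde{\mathcal L}=\sum_{n=1}^N\Big[\sigma^2+\Big\|P_n\Big(I-\sum_hm_{nh}W_h\Big)\Big\|^2+\lambda_n\sum_{h,j}m_{nh}m_{nj}e^{\langle W_h,W_j\rangle}\Big]. \tag{3}$$

**Proposition 3.1.** *Fix $R$. As $d\to\infty$, uniformly over $\|M\|\le R$ and $\max_h\|W_h\|_{\rm op}\le R$,*
$$|\mathcal L-\tilde{\mathcal L}|+\|\nabla_M(\mathcal L-\tilde{\mathcal L})\|+\max_h\|\nabla_{W_h}(\mathcal L-\tilde{\mathcal L})\|_{\rm op}\to0 .$$

**Proposition 3.2.** *Given $U(0)$, there is a solution of (2) with loss $\tilde{\mathcal L}$, called the limiting flow, which lives in a finite-dimensional space independent of $d$ and has $\langle V_h(0),V_j(0)\rangle=\alpha^2\delta_{hj}$. Along the true flow, the quantities $\mathcal L$, $M$, $\langle W_h,W_j\rangle$ and $\langle W_h,P_n\rangle$ converge in probability to those of the limiting flow, uniformly on bounded time intervals.*

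Both propositions are proved in §A. Now define
$$T_n=\frac{P_n}{1+\lambda_n},\qquad \mathcal L^*=\sum_n\Big(\sigma^2+\frac{\Omega_{nn}\lambda_n}{1+\lambda_n}\Big),\qquad \tau_{n,k}=\sum_hm_{nh}W_h^{\otimes k}.$$
Here $\mathcal L^*$ is the limiting risk of $N$ separate debiased GD predictors, each restricted to its true support and using the optimal step $1/(1+\lambda_n)$. Expanding the exponential in (3) and completing a square gives $\mathcal E:=\tilde{\mathcal L}-\mathcal L^*=\sum_{k\ge0}E_k$, where
$$E_1=\sum_n\Big[\|P_n(\tau_{n,1}-T_n)\|^2+\lambda_n\|\tau_{n,1}-T_n\|^2\Big],\qquad E_k=\sum_n\frac{\lambda_n}{k!}\|\tau_{n,k}\|^2\quad(k\ne1). \tag{4}$$
The term $E_k$ measures the error, on polynomials $\varphi$ homogeneous of degree $k$, of the finite-difference formula
$$\sum_hm_{nh}\varphi(W_h)\approx\langle\nabla\varphi(0),T_n\rangle .$$

From now on, we also view $W$ and $T$ as matrices whose rows are the $W_h$ and the $T_n$ in orthonormal coordinates. Then $E_0=0$ means $M\mathbf 1=0$, and $E_1=0$ means $MW=T$.

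### 3.2 Statistical Properties: The Exact Value of Each Head

Let
$$\mathcal R_d(B)=\inf\{\mathcal L(M,W):\ \|M\|\le B,\ W\text{ arbitrary}\}-\mathcal L^* .$$

**Theorem 3.3.** *There are $c,C,B_0>0$, depending only on $H,\Omega,\xi,\sigma$, such that the following hold for every $B\ge B_0$.*

*(i) **(Threshold)** If $H\le r$, then $\liminf_d\mathcal R_d(B)\ge c$.*

*(ii) **(Exact order)** If $H>r$ and $p=\lfloor H/r\rfloor$, then*
$$cB^{-2p}\le\liminf_{d\to\infty}\mathcal R_d(B)\le\limsup_{d\to\infty}\mathcal R_d(B)\le CB^{-2p}.$$

*(iii) **(Superposition)** Restrict the infimum to models with no superposition. If $H<2N$, its lower limit is at least $c$. If $H\ge2N$ and $r=N$, the bounds in (ii) still hold.*

The proof is in §B. Forward differences around one shared head give $p=1$. The positive and negative pairs of He et al. are central differences and give $p=2$.

The main content is the lower bound. No way of sharing heads beats $\lfloor H/r\rfloor$ nodes per direction, even if the heads sit at widely different scales or saturate the softmax.

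### 3.3 Training Dynamics, Emerged Patterns and Limiting Geometry

**Theorem 3.4.** *Let the tasks be independent, $H\ge N+1$ and $\delta\in(0,1)$. There are $\alpha_0,\epsilon_0>0$ such that, for $\alpha\le\alpha_0$ and $\epsilon\le\epsilon_0$, the limiting flow satisfies the following with probability at least $1-\delta$.*

*(i) **(Convergence)** $\mathcal E(t)=O(t^{-1/2})$ and $\|M(t)\|=O(t^{1/4})$ as $t\to\infty$.*

*(ii) **(Exact rate)** If $H<2N$, then $\mathcal E(t)=\Theta(t^{-1/2})$ and $\|M(t)\|=\Theta(t^{1/4})$.*

*(iii) **(Speed limit)** With $p=\lfloor H/N\rfloor$, we have $\limsup_{t\to\infty}t^{p/(p+1)}\mathcal E(t)>0$.*

The proof, in §C, follows two stages.

- In **Stage I**, the term $E_0$ quickly enforces $M\mathbf 1\approx0$. The layer then learns like a linear network of width $H-1$, which is enough for $N$ tasks.
- In **Stage II**, the softmax nonlinearity drives the OV weights to infinity. There is no finite minimizer, so we control this stage by a gradient inequality that holds on an entire unbounded sublevel set.

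Only Stage I uses small $\epsilon$ and $\alpha$. Conclusions (i)–(iii), and those of the next theorem, hold for every $\kappa>0$ and every trajectory whose excess risk falls below a fixed positive constant.

**Theorem 3.5.** *Let $H=N+1$, and work on the event of Theorem 3.4.*

*(i) **(Self-similar collapse)** If $N\ge2$, the limits*
$$M_\infty=\lim_{t\to\infty}t^{-1/4}M(t),\qquad W_\infty=\lim_{t\to\infty}t^{1/4}W(t)$$
*exist and satisfy $M_\infty\mathbf 1=0$ and $M_\infty W_\infty=T$. The limiting KQ matrices are the vertices of a nondegenerate simplex in $\operatorname{span}\{P_1,\dots,P_N\}$.*

*(ii) **(Regular simplex)** Suppose also that the supports are disjoint and of equal size, so that $\lambda_n=\lambda$ and $\|T_n\|=\nu$ for all $n$. Then*
$$M_\infty^\top M_\infty=x_*\Pi,\qquad W_\infty=\frac{M_\infty^\top T}{x_*},\qquad x_*=2\nu^2\sqrt{\lambda\,\frac{N-1}{N+1}} .$$

*(iii) **(One task)** If $N=1$, put $\lambda=\lambda_1$ and $\nu=\|T_1\|$. Up to exchanging the two heads,*
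$$(\lambda t)^{-1/6}M(t)\to\frac{\nu}{\sqrt2}(1,-1),\qquad (\lambda t)^{1/6}(W_1,W_2)\to\frac{(T_1,-T_1)}{\sqrt2\,\nu}.$$

The proof is in §D. Part (i) shows that random KQ matrices become diagonal and that the OV weights sum to zero.

In part (ii), both the OV vectors and the KQ matrices form centered regular simplices. All heads have the same KQ norm, and the KQ sign of head $h$ on $S_n$ matches the sign of $m_{nh}$. No two OV vectors are parallel or orthogonal, so **at most one head serves only a single task**.

## 4 Discussions and Extensions

**Comparison with Experiments.** For two overlapping tasks, Theorem 3.5(i) predicts that a head's KQ weight on the shared features is the sum of its weights on the two private blocks. In the three-head experiment of He et al., the shared weights are $-0.089,\ 0.087,\ 0.015$, and the sums are $-0.101,\ 0.078,\ 0.009$, already at $d=6$. For one task, part (iii) replaces the exponents $\pm1/2$ in their heuristic two-timescale analysis by $\pm1/6$.

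**Numerical Differentiation.** Standard centered formulas of even order $p$ for a gradient in $\mathbb R^r$ use $pr$ evaluations. Applying Lemma B.1 to shrinking copies of an arbitrary formula shows that none of order $p$ uses fewer.

**Scope.** Our results concern the parametrization (1) and take $d\to\infty$ before $B$ or $t$. The benchmark $\mathcal L^*$ is the GD risk, not the Bayes risk. We do not prove convergence from random initialization at large logit scales. We also leave open the limiting shape for $H>N+1$ and the exact training rate for $H\ge2N$.

## 5 Conclusion

Superposition in this model is the sharing of nodes among finite-difference formulas. For independent tasks it lowers the required number of heads from $2N$ to $N+1$, at the price of one order of accuracy. Gradient flow finds such a solution from random initialization, and for symmetric tasks at the minimal head count it selects the regular simplex.

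## References

- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- E. Boursier and C. Boyer (2025). Softmax as linear attention in the large-prompt regime. arXiv:2512.11784.
- S. Chen, H. Sheen, T. Wang and Z. Yang (2024). Training dynamics of multi-head softmax attention for in-context learning. arXiv:2402.19442.
- Y. Cui et al. (2024). Superiority of multi-head attention in in-context linear regression. Preprint.
- O. Davydov and R. Schaback (2016). Minimal numerical differentiation formulas. arXiv:1611.05001.
- N. Elhage et al. (2022). Toy models of superposition. *Transformer Circuits Thread*.
- J. He, X. Pan, S. Chen and Z. Yang (2025). In-context linear regression demystified. arXiv:2503.12734.
- D. Hsu and M. Xu (2026). Attention-based representations for multi-task computation. arXiv:2608.04243.
- S.-Z. Huang and P. Takáč (2001). Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Analysis* 46.
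- S. Łojasiewicz (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS.
- F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner and J. Brea (2025). Flat channels to infinity in neural loss landscapes. arXiv:2506.14951.
- H. Min, S. Tarmoun, R. Vidal and E. Mallada (2021). On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*.
- R. Petit, C. Poon and G. Peyré (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
- M. Sagitova, O. Duranthon and L. Zdeborová (2026). Specialization of softmax attention heads. arXiv:2603.03993.
- R. Zhang, S. Frei and P. Bartlett (2024). Trained transformers learn linear models in-context. *JMLR* 25.

## A Proofs of the Loss and Flow Approximations

### A.1 Proof of Proposition 3.1

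**Step 1. Condition on the Query.** Put $v=x_q/\sqrt d$, $u_h=W_hv$ and $a_n=\sum_hm_{nh}\pi_h$. Averaging over $\beta$ and the noise, the loss of task $n$ given $x_q$ is
$$\sigma^2+\mathbb E\|P_n(X^\top a_n-v)\|^2+d\sigma^2\,\mathbb E\|a_n\|^2. \tag{5}$$

Let $J_h=\operatorname{diag}(\pi_h)-\pi_h\pi_h^\top$ be the softmax Jacobian. The gradient of $\operatorname{tr}J_h=1-\|\pi_h\|^2$ with respect to the logits is $-2J_h\pi_h$. Two Gaussian integrations by parts in $X$, as in He et al., turn (5) into
$$\begin{aligned}
&\sigma^2+v^\top P_nv-2\sum_hm_{nh}\,v^\top P_nu_h\,\mathbb E\operatorname{tr}J_h+\sum_{h,j}m_{nh}m_{nj}\Big\{\lambda_nL\,\mathbb E[\pi_h^\top\pi_j]\\
&\qquad+u_h^\top P_nu_j\,\mathbb E\big[\operatorname{tr}J_h\operatorname{tr}J_j+\operatorname{tr}(J_hJ_j)\big]-4u_h^\top P_nu_h\,\mathbb E[\pi_j^\top J_h\pi_h]\Big\}.
\end{aligned}\tag{6}$$
The expectations depend only on $L$ and on $G=(u_h^\top u_j)$, because the logit vectors $g_\ell=(x_\ell^\top u_h)_h$ are i.i.d. $\mathcal N(0,G)$.

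**Step 2. Control the Softmax Moments.** For a nonzero multi-index $b$, put $\pi_\ell^b=\prod_h\pi_{h\ell}^{b_h}$ and $s_b=\sum_\ell\pi_\ell^b$. Give $\pi_\ell^b$ weight $|b|$ and $s_b$ weight $|b|-1$.

Jensen's inequality gives
$$L\pi_{h\ell}\le\exp\Big(g_{\ell h}-L^{-1}\sum_kg_{kh}\Big).$$
By Minkowski's and Hölder's inequalities, a monomial of weight $w$ in the $s_b$ therefore has expectation $O(L^{-w})$, uniformly for bounded $G$.

The same bound holds for derivatives in $G$. By Gaussian interpolation, differentiating in $G_{hj}$ applies $\frac12\sum_\ell\partial_{g_{\ell h}}\partial_{g_{\ell j}}$ inside the expectation. We have
$$\partial_{g_{\ell h}}s_b=b_h(\pi_\ell^b-\pi_{h\ell}s_b),\qquad \partial_{g_{\ell h}}\pi_\ell^b=b_h(\pi_\ell^b-\pi_{h\ell}\pi_\ell^b).$$
The first derivative raises the weight by one, the second does not lower it, and the sum over $\ell$ lowers it by one. The result is a combination of monomials of weight at least $w$, with coefficients independent of $L$.

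Now $1-\operatorname{tr}J_h$, $\operatorname{tr}(J_hJ_j)$ and $\pi_j^\top J_h\pi_h$ contain only monomials of positive weight. Also, $L\,\mathbb E[\pi_h^\top\pi_j]\to e^{G_{hj}}$ by the law of large numbers and uniform integrability. Since its first two derivatives are bounded, Arzelà–Ascoli upgrades this to $C^1$ convergence on bounded sets of positive semidefinite matrices.

**Step 3. Average over the Query.** Write the sum of (6) over $n$ as $F_L(M,\mathbf q)$, where $\mathbf q$ lists the quadratic forms in $x_q$ that occur in it. By Step 2, $F_L\to F_\infty$ locally in $C^1$, and $F_\infty(M,\mathbb E\mathbf q)=\tilde{\mathcal L}$.

Each entry of $\mathbf q$ has variance $O(1/d)$. On the event $\|v\|^2\le2$, the vector $\mathbf q$ lies in a fixed compact set. The complement has exponentially small probability. There, $F_L$ and its first derivatives are $O(L(1+\|v\|^2))$, because $s_b\le1$. Hence $F_L(M,\mathbf q)-F_\infty(M,\mathbb E\mathbf q)\to0$ in $L^2$, and the same holds for each first partial derivative. This proves the claims for the loss and for $\nabla_M$.

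By the chain rule, $\nabla_{W_h}(\mathcal L-\tilde{\mathcal L})$ is a finite sum of terms $A\,\mathbb E[\Xi\,x_qx_q^\top]$. Here $A\in\{W_j,P_nW_j,P_n\}$, and $\Xi$ is one of the differences of partial derivatives just considered. Cauchy–Schwarz gives $\|\mathbb E[\Xi\,x_qx_q^\top]\|_{\rm op}\le\sqrt3\,\|\Xi\|_{L^2}\to0$. ∎

### A.2 Proof of Proposition 3.2

Both flows exist for all time, since the gradient flow of a smooth nonnegative function has finite length on bounded intervals.

Let $Q$ range over the projections onto the nonempty cells of the Venn diagram, including the cell outside all supports. With probability tending to one, the matrices $Q,QV_1(0)/\alpha,\dots,QV_H(0)/\alpha$ have bounded operator norms. Their Gram matrix converges in probability to $\|Q\|^2I$, and matrices from different cells are orthogonal. Gram–Schmidt makes these Gram matrices exact while changing each $V_h(0)$ by $o_{\mathbb P}(1)$ in operator norm.

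The span of the corrected matrices contains every $P_n$ and is invariant under left multiplication by every $P_n$. By (3), $\nabla_{W_h}\tilde{\mathcal L}$ is a combination of the $W_j$, $P_nW_j$ and $P_n$, with coefficients that are smooth functions of $M$ and the inner products. So the flow of $\tilde{\mathcal L}$ from the corrected initialization stays in this span, and its coordinates do not depend on $d$. This is the limiting flow.

It is bounded in operator norm on bounded time intervals. Moreover, $\nabla\tilde{\mathcal L}$ is Lipschitz in operator norm on operator-norm balls, uniformly in $d$. Proposition 3.1 and Grönwall's inequality finish the proof. ∎

## B Proof of Theorem 3.3

By (4), $\mathcal E$ is bounded above and below by constant multiples of
$$\mathcal D=\sum_n\sum_{k\ge0}\frac1{k!}\big\|\tau_{n,k}-\mathbb 1_{\{k=1\}}T_n\big\|^2 .$$
This quantity makes sense for heads in any Euclidean space containing vectors $T_n$ with the same Gram matrix as before.

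For a polynomial $\varphi(w)=\sum_{k\le K}\langle\varphi_k,w^{\otimes k}\rangle$, Cauchy–Schwarz gives
$$\Big|\sum_hm_{nh}\varphi(W_h)-\langle\nabla\varphi(0),T_n\rangle\Big|\le C_K\sqrt{\mathcal D}\,\max_k\|\varphi_k\| . \tag{7}$$
Testing a differentiation formula against polynomials is standard; see Davydov and Schaback (2016).

Order the tasks so that $T_1,\dots,T_r$ are linearly independent. Let $\psi_1,\dots,\psi_r$ be the dual linear forms, extended by zero to the orthogonal complement of their span.

### B.1 The Lower Bound for Finite-Difference Formulas

**Lemma B.1.** *If $H\le r$, then $\mathcal D\ge c$. If $H>r$ and $p=\lfloor H/r\rfloor$, then $\mathcal D\ge c(1+\|M\|)^{-2p}$. The constant $c>0$ depends only on $H$ and the Gram matrix of the $T_n$.*

*Proof.* Let $w_h=(\psi_j(W_h))_{j\le r}\in\mathbb R^r$. We apply (7) to polynomials in these coordinates.

Suppose $H\le r$. The points $w_h$ lie on an affine hyperplane $a^\top w=b$, normalized so that $\|a\|_\infty=a_j=1$ for some $j$. Take $\varphi=a^\top w-b$ if $|b|\le1$, and $\varphi=a^\top w\,(1-a^\top w/b)$ otherwise. This polynomial vanishes at every head, has bounded coefficients, and has $\partial_j\varphi(0)=1$. Now (7) with $n=j$ gives the claim.

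Suppose $H>r$. We adapt the maximal-determinant construction of barycentric spanners (Awerbuch and Kleinberg, 2008) to several bases at once. Put
$$\eta=\big[2\sqrt H\,(1+r)^p(1+\|M\|)\big]^{-1},$$
and call the vectors $\eta e_1,\dots,\eta e_r$ *fillers*.

Consider lists $(\mathcal B_0,\dots,\mathcal B_p)$ of bases of $\mathbb R^r$ made of heads and fillers. Each head may be used at most once in the whole list, while fillers may be reused. Choose a list maximizing $\prod_i|\det\mathcal B_i|$. By Cramer's rule, every filler and every unused head has coordinates in $[-1,1]$ in each $\mathcal B_i$. Otherwise a single exchange would increase the product.

Since $(p+1)r>H$, some basis contains a filler. Say $\eta e_j\in\mathcal B_0$. Let $a_0(w)$ be $\eta$ times the coordinate of $w$ along this member of $\mathcal B_0$. For $i\ge1$, let $a_i(w)$ be the sum of the coordinates of $w$ in $\mathcal B_i$. Define
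$$\varphi(w)=a_0(w)\prod_{i=1}^p\big(1-a_i(w)\big).$$
This polynomial has three properties.

- It vanishes at every used head, and $|\varphi|\le\eta(1+r)^p$ at every unused head.
- It satisfies $\partial_j\varphi(0)=a_0(e_j)=1$.
- Its coefficients are $O(\eta^{-p})$, because $|a_0(e_k)|\le1$ and $|a_i(e_k)|\le r/\eta$.

The first property gives $|\sum_hm_{jh}\varphi(w_h)|\le1/2$. With the other two, (7) gives $1/2\le C\eta^{-p}\sqrt{\mathcal D}$. ∎

### B.2 The Lower Bound for the True Loss

Proposition 3.1 does not cover unbounded KQ matrices, so we argue directly from (5).

**Step 1. Reduce to One Token.** Fix $x_q$, and let $S$ be the projection onto $\operatorname{span}\{u_h\}$. The matrix $X(I-S)$ is independent of $(XS,a_n)$, and $\operatorname{tr}(P_n(I-S))\ge|S_n|-H$. With Jensen's inequality, this gives
$$\mathbb E\|P_n(X^\top a_n-v)\|^2\ge\|P_n(\mathbb E[X^\top a_n]-v)\|^2+(|S_n|-H)\,\mathbb E\|a_n\|^2 .$$

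Let $f_n(x)=L\,\mathbb E[a_{n,1}\mid x_1=x]$, and let $\|\cdot\|_*$ be the $L^2$ norm under the standard Gaussian. By exchangeability,
$$\mathbb E[X^\top a_n]=\mathbb E[xf_n(x)]=:A_n,\qquad L\,\mathbb E\|a_n\|^2\ge\|f_n\|_*^2=\|A_n\|^2+\|f_n-\langle A_n,\cdot\rangle\|_*^2 .$$
Put $\lambda_n'=\lambda_n-H/L$ and $T_n'=P_nv/(1+\lambda_n')$. Completing the square shows that, for large $d$, (5) is at least
$$\sigma^2+\frac{\lambda_n'}{1+\lambda_n'}\|P_nv\|^2+\lambda_n'\,\|f_n-\langle T_n',\cdot\rangle\|_*^2 . \tag{8}$$
Summed over $n$ and averaged over $x_q$, the first two terms give $\mathcal L^*-o(1)$.

**Step 2. Saturated Heads Disappear.** With probability tending to one, $|v^\top P_nP_mv-\Omega_{nm}|\le d^{-1/4}$ for all $n,m$. Take any sequence of such $v$, any $M$ with $\|M\|\le B$, and any vectors $u_h$. We claim that
$$\liminf_d\sum_n\|f_n-\langle T_n',\cdot\rangle\|_*^2\ \ge\ \inf_{\|M\|\le B,\ W}\mathcal D . \tag{9}$$

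Rotate so that all $u_h$ and $T'_n$ lie in $\mathbb R^{H+N}$, and project the tokens onto this space. Pass to a subsequence that attains the lower limit, along which $M$ and the $T_n'$ converge and each $u_h$ either converges or tends to infinity. Write $f_n=\sum_hm_{nh}\phi_h$, where $\phi_h(x)=L\,\mathbb E[\pi_{h1}\mid x_1=x]\ge0$.

If $u_h\to u$, then $\phi_h(x)\to\phi^u(x):=e^{u^\top x-\|u\|^2/2}$. This follows from the law of large numbers, with uniform integrability supplied by the Jensen bound in §A.1.

If $\|u_h\|\to\infty$, fix $K>0$. The Gaussian integral of $\phi_h$ over $\{\|x\|\le K\}$ equals $\mathbb E\sum_\ell\pi_{h\ell}\mathbb 1_{\{\|x_\ell\|\le K\}}$. With probability tending to one, a fixed positive fraction of the tokens satisfy $u_h^\top x_\ell\ge(K+1)\|u_h\|$. On that event the sum is $O(e^{-\|u_h\|})$, and it is always at most one. So $\phi_h\to0$ almost everywhere along a further subsequence.

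Now apply Fatou's lemma. Since $\mathbb E[\phi^u\phi^{u'}]=e^{u^\top u'}$ and $\mathbb E[x\phi^u]=u$, the resulting lower bound is exactly $\mathcal D$ for the limiting configuration, with the weights of the divergent heads set to zero. This proves (9). Together with (8) and Lemma B.1, it proves (i) and the lower bound in (ii).

If $H<2N$ and there is no superposition, some task uses at most one head. Apply (i) to that task alone, and apply (8) to the others. This proves the first claim of (iii).

### B.3 The Matching Construction

For $p\ge2$, take the nodes $b_i=i$ for $i<p$ and $b_p=-(\sum_{i<p}1/i)^{-1}$. Let $c_i$ be the derivative at zero of the $i$-th Lagrange polynomial. The identity $\sum_ic_i\varphi(b_i)=\varphi'(0)$ holds in degree below $p$. It also holds for $\prod_i(x-b_i)$, because $\sum_i1/b_i=0$. Hence it holds through degree $p$. For $p=1$, take $b=(1,0)$ and $c=(1,-1)$.

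Write $T_n=\sum_{j\le r}A_{nj}T_j$. Give head $(j,i)$ the KQ matrix $\gamma b_iT_j$ and the OV weights $A_{nj}c_i/\gamma$. When $p=1$, merge the $r$ heads at the origin into one. This uses at most $H$ heads, and any remaining heads get weight zero.

By construction, $E_k=0$ for $k\le p$. So $\mathcal E=O(\gamma^{2p})$, while $\|M\|=O(1/\gamma)$. Choosing $\gamma\asymp1/B$ and applying Proposition 3.1 gives the upper bound in (ii). If $r=N$ and $p\ge2$, then $A=I$ and the model has no superposition, which completes (iii). ∎

## C Proof of Theorem 3.4

Write $z=M\mathbf 1$, and let $\Gamma$ be the gradient of $E_1$ with respect to the product $MW$. For $\theta=(M,W)$, put
$$\|\theta\|_\kappa^2=\|M\|^2+\|W\|^2/\kappa,\qquad g^2=\|\nabla_M\mathcal E\|^2+\kappa\|\nabla_W\mathcal E\|^2 .$$
Along the limiting flow, $\|\dot\theta\|_\kappa=g$ and $\dot{\mathcal E}=-g^2$.

### C.1 A Gradient Inequality on the Whole Sublevel Set

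**Lemma C.1.** *There are $\mathcal E_0,C>0$, independent of $\kappa$, such that $C\mathcal E_0^{1/(2H)}\le1$ and*
$$g\cdot(1+\|\theta\|_\kappa)\ge\big(2-C\mathcal E^{1/(2H)}\big)\,\mathcal E\qquad\text{whenever }\mathcal E\le\mathcal E_0 .$$

*Proof.* **Step 1. Some Head Is Small.** Let $h_*$ be a head of least KQ norm, and call that norm $\omega$. If $\omega>0$, apply (7) with $n=1$ to
$$\varphi(w)=\langle T_1,w\rangle\prod_h\Big(1-\frac{\langle W_h,w\rangle}{\|W_h\|^2}\Big).$$
This polynomial vanishes at every head, so $\|T_1\|^2\le C\sqrt{\mathcal E}(1+1/\omega)^H$. For small $\mathcal E$, we obtain $\omega\le C\mathcal E^{1/(2H)}$.

**Step 2. Three Directions.** Put $F=\sum_{k\ge2}(k-1)E_k$. We differentiate $\mathcal E$ along three directions.

*Rescale the heads.* Along $(-M,W)$, the tensor $\tau_{n,k}$ has derivative $(k-1)\tau_{n,k}$. So $\mathcal E$ has derivative $2F-2E_0$.

*Apply a common linear map.* For small $\mathcal E$, the vectors $\tau_{n,1}$ are uniformly linearly independent. Hence there is a linear map $\mathcal A$ with $\mathcal A\tau_{n,1}=\tau_{n,1}-T_n$ and $\|\mathcal A\|_{\rm op}\le C\sqrt{\mathcal E}$. Move each $W_h$ in the direction $\mathcal AW_h$. Then $E_0$ is fixed and $E_1$ has derivative $2E_1$. For $k\ge2$, the derivative of $E_k$ is at most $2k\|\mathcal A\|_{\rm op}E_k$ in absolute value. The total is at least $2E_1-C\sqrt{\mathcal E}F$.

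*Adjust the smallest head.* Move $m_{h_*}$ in the direction $2z$. Then $E_0$ has derivative $4E_0$. By Cauchy–Schwarz, all other terms together contribute at most $C\sqrt{\mathcal E}\,\|z\|(e^{\omega^2}-1)^{1/2}\le C\omega\mathcal E$ in absolute value.

**Step 3. Combine.** Along the sum of the three directions, the derivative of $\mathcal E$ is at least
$$2E_0+2E_1+(2-C\sqrt{\mathcal E})F-C\omega\mathcal E\ge\big(2-C\mathcal E^{1/(2H)}\big)\mathcal E .$$
That sum has $\kappa$-norm at most $(1+C\sqrt{\mathcal E})(1+\|\theta\|_\kappa)$. The lemma follows by Cauchy–Schwarz. ∎

### C.2 Stage I: Reaching the Sublevel Set

In the time variable $s=\epsilon^2t$, the pair $(U,V)$ follows the unit-rate gradient flow of
$$\mathcal E=\epsilon^{-2}E_0(U)+E_1(U,V)+\epsilon^2\sum_{k\ge2}\epsilon^{2k-4}E_k(U,V). \tag{10}$$
The last sum and its gradient are bounded on bounded sets, uniformly in $\epsilon\le1$.

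Since $H-1\ge N$, the Gaussian matrix $U(0)\Pi$ has rank $N$ almost surely. Choose $K$ and $\alpha_0$ so that, with probability at least $1-\delta$, we have $\|U(0)\|\le K$ and $\sigma_N(U(0)\Pi)\ge2\alpha_0$. Here $\sigma_N$ is the $N$-th singular value. The estimates in this subsection are uniform on this event and over $\alpha\le\alpha_0$.

**Step 1. An Auxiliary Linear Network.** Consider
$$\bar U'=-\bar\Gamma\bar V^\top\Pi,\qquad\bar V'=-\bar U^\top\bar\Gamma,\qquad(\bar U,\bar V)(0)=(U(0)\Pi,V(0)),$$
where $\bar\Gamma$ is $\Gamma$ evaluated at $\bar U\bar V$. This is the gradient flow of $E_1$ subject to $\bar U\mathbf 1=0$.

We use the imbalance argument for linear networks (Min et al., 2021). Differentiation shows that $\bar U^\top\bar U-\Pi\bar V\bar V^\top\Pi$ is constant. Therefore $\sigma_N(\bar U)^2\ge4\alpha_0^2-\alpha^2\ge3\alpha_0^2$ at all times, and
$$-E_1'\ge\|\bar U^\top\bar\Gamma\|^2\ge3\alpha_0^2\|\bar\Gamma\|^2\ge12\alpha_0^2\big(\min_n\lambda_n\big)E_1 .$$
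So $E_1(\bar U,\bar V)\le\mathcal E_0/2$ at a fixed time $s_1\ge1$. By the energy identity, the auxiliary flow is uniformly bounded on $[0,s_1]$.

**Step 2. Comparison.** Let $\tilde z=U\mathbf 1$. Stop the flow of (10) if $(U\Pi,V)$ gets to distance one from $(\bar U,\bar V)$, or if $\|\tilde z\|$ reaches $\|\tilde z(0)\|+1$. Before stopping, and for $s\le s_1$,
$$\tilde z_n'=-2H\lambda_n\epsilon^{-2}\tilde z_n+O(1),\qquad\text{so}\qquad\|\tilde z(s)\|\le Ce^{-cs/\epsilon^2}+C\epsilon^2 .$$
The pair $(U\Pi,V)$ solves the auxiliary equation with a forcing term $O(\|\tilde z\|+\epsilon^2)$, whose integral over $[0,s_1]$ is $O(\epsilon^2)$. By Grönwall's inequality, it stays within $O(\epsilon^2)$ of $(\bar U,\bar V)$.

For small $\epsilon$, the flow is therefore never stopped. At time $s_1$, (10) gives $\mathcal E\le\mathcal E_0/2+O(\epsilon^2)<\mathcal E_0$.

### C.3 Stage II: Convergence Rates

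From here on, constants may depend on $\kappa$ and on the trajectory. Suppose $\mathcal E(t_0)\le\mathcal E_0$, and put
$$R(t)=1+\|\theta(t_0)\|_\kappa+\int_{t_0}^tg\ \ge\ 1+\|\theta(t)\|_\kappa .$$
Lemma B.1 gives $\mathcal E>0$. With $a=1/(2H)$, Lemma C.1 gives $-\dot{\mathcal E}=g\dot R\ge(2-C\mathcal E^a)\mathcal E\dot R/R$. Hence
$$\frac{\dot R}{R}\le-\dot{\mathcal E}\Big(\frac1{2\mathcal E}+C\mathcal E^{a-1}\Big).$$
Since $\mathcal E^{a-1}$ is integrable at zero, integration yields $R^2\mathcal E\le C$. A second use of Lemma C.1 gives $\dot{\mathcal E}\le-\mathcal E^2/R^2\le-c\mathcal E^3$. Therefore $\mathcal E=O(t^{-1/2})$.

By Cauchy–Schwarz,
$$R(2t)-R(t)\le\sqrt{t\,\mathcal E(t)} . \tag{11}$$
Summing over dyadic intervals gives $R=O(t^{1/4})$, which proves (i).

If $H<2N$, Lemma B.1 gives $\mathcal E\ge c(1+\|M\|)^{-2}$. The two upper bounds in (i) then imply the two matching lower bounds, which proves (ii).

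Finally, suppose that $\mathcal E=o(t^{-p/(p+1)})$. Then (11) gives $\|M\|=o(t^{1/(2p+2)})$, and Lemma B.1 gives $t^{p/(p+1)}\mathcal E\to\infty$. This contradiction proves (iii). ∎

## D Proof of Theorem 3.5

Throughout, $H=N+1$ and $r=N$. Write $\rho=\sqrt{\mathcal E}$, $M_0=M\Pi$ and $W_0=\Pi W$. Let $\bar w$ be the mean head, so that $W=W_0+\mathbf 1\bar w^\top$.

### D.1 All Heads Are Small

**Lemma D.1.** *For small $\rho$, we have $\|W\|^2=O(\rho)$, $\|\bar w\|=O(\rho)$ and $M_0W_0=T+O(\rho)$. If $N\ge2$, then $\|W\|=O(\rho)$.*

*Proof.* **Step 1. A Rough Bound.** For $f\in\mathbb R^H$, define
$$\Lambda f=\Big(\sum_hm_{1h}\psi_1(W_h)f_h,\ Mf\Big)\in\mathbb R^{H}.$$
Let $Z$ be the square matrix with rows $(1,\psi_1(W_h),\dots,\psi_N(W_h))$. By (7), $\Lambda Z=I+O(\rho)$. So both matrices are invertible, and $f=Z(\Lambda Z)^{-1}\Lambda f$.

For a unit vector $u$ and $f_h=\langle u,W_h\rangle^2$, (7) also gives $\Lambda f=O(\rho)$. Hence $\|W_h\|^2\le C\rho(1+\|W_h\|)$, and so $\|W\|^2=O(\rho)$.

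**Step 2. Two Trace Identities.** Since $z=O(\rho)$, we have $\tilde T:=M_0W_0=T+O(\rho)$. Thus $M_0$ has rank $N$, and
$$M_0^+M_0=\Pi,\qquad W_0=M_0^+\tilde T,\qquad M_0^+=W_0\tilde T^+. \tag{12}$$

For a unit vector $u$, the bound on $E_2$ gives $M_0\operatorname{diag}(Wu)W=O(\rho)$. Put $D=\operatorname{diag}(W_0u)$, which has trace zero. Expand $W$ and multiply on the right by $\tilde T^+$ to get
$$M_0DM_0^++\tilde Tu\,\bar w^\top\tilde T^++\langle\bar w,u\rangle I_N=O(\rho).$$

The first term has trace $\operatorname{tr}(D\Pi)=0$. If $\bar w\neq0$, take $u=\bar w/\|\bar w\|$. The second term then has nonnegative trace, so $N\|\bar w\|=O(\rho)$.

It follows that $M_0DM_0^+=O(\rho)$ for every unit $u$. The square of this matrix has trace
$$\operatorname{tr}(D\Pi D\Pi)=(1-2/H)\|W_0u\|^2 .$$
For $H\ge3$, this gives $\|W_0\|=O(\rho)$. ∎

### D.2 Proof of Part (i): Self-Similar Collapse

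Put $\gamma=t^{-1/4}$. Theorem 3.4, Lemma D.1 and (12) give
$$M=O(1/\gamma),\qquad W,\ M_0^+,\ z,\ \Gamma=O(\gamma),\qquad W_0=M_0^+T+O(\gamma^2). \tag{13}$$
For $k\ge2$, the term $E_k$ has degree $2$ in $M$ and degree $2k$ in $W$. So $\sum_{k\ge3}E_k$ has $M$-gradient $O(\gamma^5)$ and $W$-gradient $O(\gamma^3)$.

**Step 1. The Reduced Loss.** Let $\mathcal G=\{Y\in\mathbb R^{N\times H}:Y\mathbf 1=0,\ \operatorname{rank}Y=N\}$. For $Y\in\mathcal G$, the solutions of $YW=T$ are $W=Y^+T+\mathbf 1w^\top$. On these solutions,
$$E_2=\frac12\sum_n\lambda_n\Big\|\sum_hY_{nh}(Y^+T)_h^{\otimes2}+T_n\otimes w+w\otimes T_n\Big\|^2. \tag{14}$$
This is a quadratic in $w$ with a constant positive definite Hessian $\mathcal K$. Its minimizer $w^*(Y)$ lies in $\operatorname{span}\{T_n\}$, and it is analytic and homogeneous of degree $-1$.

Define $W^*(Y)=Y^+T+\mathbf 1w^*(Y)^\top$ and $\Psi(Y)=E_2(Y,W^*(Y))$. Then $\Psi$ is analytic and homogeneous of degree $-2$. On $\mathcal G$ we have $\mathrm d(Y^+)=-Y^+(\mathrm dY)Y^+$. Since $w^*$ is a minimizer, it follows that
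$$\nabla\Psi(Y)=\nabla_ME_2\,\Pi-(Y^+)^\top\nabla_WE_2\,(Y^+T)^\top, \tag{15}$$
with both gradients evaluated at $(Y,W^*(Y))$.

**Step 2. The Mean Head Follows $w^*$.** We have $\dot{\bar w}=-(\kappa/H)\sum_h\nabla_{W_h}\mathcal E$. The term $E_1$ contributes $\Gamma^\top z=O(\gamma^2)$ to the sum. By (13), replacing $(M,W)$ with $(M_0,M_0^+T+\mathbf 1\bar w^\top)$ changes $\nabla_WE_2$ by $O(\gamma^2)$. Thus
$$\dot{\bar w}=-(\kappa/H)\,\mathcal K\big(\bar w-w^*(M_0)\big)+O(\gamma^2).$$
Also, $\frac{d}{dt}w^*(M_0)=O(\gamma^2\|\dot M_0\|)=O(\gamma^2)$. Variation of constants gives $\bar w-w^*(M_0)=O(\gamma^2)$, and therefore
$$W=W^*(M_0)+O(\gamma^2). \tag{16}$$

**Step 3. Eliminate the Linear Residual.** With $E_{\ge2}=\sum_{k\ge2}E_k$, the flow satisfies
$$\dot M_0=-\Gamma W_0^\top-\nabla_ME_{\ge2}\,\Pi,\qquad\dot W/\kappa=-M^\top\Gamma-\nabla_WE_{\ge2}.$$
Since $MM_0^+=I$, the second equation gives $\Gamma=-(M_0^+)^\top(\dot W/\kappa+\nabla_WE_{\ge2})$. Substitute this into the first equation, and use (13), (15) and (16):
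$$\dot M_0=-\nabla\Psi(M_0)+O\big(\gamma^4+\gamma^2\|\dot W\|\big).$$

Set $Y=\gamma M_0$, $s=\log t$ and $\Phi(Y)=\Psi(Y)+\|Y\|^2/8$. Then
$$\frac{dY}{ds}=-\nabla\Phi(Y)+\zeta(s),\qquad\|\zeta\|\le C\big(\gamma+\|\dot W\|/\gamma\big).$$
Because $\int_t^\infty\|\dot W\|^2\le\kappa\,\mathcal E(t)$, the tail $I(s)=\int_s^\infty\|\zeta\|^2$ is $O(e^{-s/2})$. By (13), $Y$ stays in a compact subset of $\mathcal G$.

**Step 4. Convergence of the Shape.** We follow the argument of Huang and Takáč (2001). Put $v^2=\|\nabla\Phi\|^2+\|\zeta\|^2$. Then $(\Phi+I)'\le-v^2/2$, so $\Phi+I$ decreases to a limit $\Phi_\infty$. Let $J=\Phi+I-\Phi_\infty$. If $J$ reaches zero, then $Y$ is constant afterwards, so assume $J>0$.

The inequality of Łojasiewicz (1963) applies to the analytic function $\Phi$ on our compact set. It gives $\vartheta\in(0,1)$ and $C$ such that $|\Phi-\Phi_\infty|^\vartheta\le C\|\nabla\Phi\|$ wherever $|\Phi-\Phi_\infty|$ is small.

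At each large $s$, either $v\le I^\vartheta$, or $J^\vartheta\le(C+1)v$. In the second case, $v\le-C'(J^{1-\vartheta})'$. Both bounds on $v$ are integrable, so $Y$ has finite length and converges to a critical point $M_\infty\in\mathcal G$ of $\Phi$.

Since $z\to0$, we get $t^{-1/4}M\to M_\infty$. By (16), $t^{1/4}W\to W^*(M_\infty)$. The rows of this limit lie in $\operatorname{span}\{T_n\}$. They are affinely independent, because $\Pi W^*(M_\infty)=M_\infty^+T$ has rank $N$. ∎

### D.3 Proof of Part (ii): The Regular Simplex

Here $TT^\top=\nu^2I$. The gradient of (14) at $w=0$ is
$$2\lambda\nu^2\sum_h\Pi_{hh}(Y^+T)_h=0,$$
so $w^*(Y)=0$.

Let $\phi_1,\dots,\phi_N$ be orthonormal eigenvectors of $Y^\top Y$ in $\mathbf 1^\perp$, with eigenvalues $x_i>0$. Put $\chi_{ijk}=(\sum_h\phi_{ih}\phi_{jh}\phi_{kh})^2$. These numbers are nonnegative and symmetric in their indices. They also satisfy
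$$\sum_{j,k}\chi_{ijk}=\phi_i^\top(\Pi\odot\Pi)\phi_i=1-\frac2H=\frac{N-1}{N+1},$$
where $\odot$ is the entrywise product.

The singular value decomposition of $Y$ turns (14) into
$$\Phi(Y)=\frac{\lambda\nu^4}{2}\sum_{i,j,k}\chi_{ijk}\frac{x_i}{x_jx_k}+\frac18\sum_ix_i .$$
At a critical point, varying $x_i$ with the singular vectors fixed gives
$$x_i^2=4\lambda\nu^4\sum_{j,k}\chi_{ijk}\frac{x_j^2+x_k^2-x_i^2}{x_jx_k}. \tag{17}$$

If $x_i$ is the smallest eigenvalue, every fraction in (17) is at least one. Hence $\min_ix_i^2\ge x_*^2$.

On the other hand, Schur's inequality states that for $a,b,c>0$,
$$a(b^2+c^2-a^2)+b(c^2+a^2-b^2)+c(a^2+b^2-c^2)\le3abc .$$
Summing (17) over $i$ and symmetrizing therefore gives $\sum_ix_i^2\le Nx_*^2$.

So every $x_i$ equals $x_*$. This means $M_\infty^\top M_\infty=x_*\Pi$, and $W_\infty=M_\infty^+T=M_\infty^\top T/x_*$. ∎

### D.4 Proof of Part (iii): One Task

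Write $M_0=(a,-a)$ and $W_{1,2}=\bar w\pm w$. By Lemma D.1, $\|w\|^2$, $\|\bar w\|$ and $z$ are $O(\rho)$, and $2aw=T_1+O(\rho)$. In particular $a^{-2}=O(\rho)$, and we may assume $a>0$ for large $t$. The moments are
$$\tau_{1,k}=a\big[(\bar w+w)^{\otimes k}-(\bar w-w)^{\otimes k}\big]+\tfrac z2\big[(\bar w+w)^{\otimes k}+(\bar w-w)^{\otimes k}\big].$$

Let $\Delta=2a^2-2\|w\|^2/\kappa$. By (2), $\dot\Delta$ is twice the derivative of $\mathcal E$ along $(-M_0,W_0)$. Along this direction:

- The moments $\tau_{1,0}$ and $\tau_{1,1}$ are fixed.
- The moment $\tau_{1,2}$ is $O(\rho)$ and has derivative $2zw^{\otimes2}=O(\rho^2)$.
- The moment $\tau_{1,3}$ equals $2aw^{\otimes3}+O(\rho^2)$ and has derivative $4aw^{\otimes3}+O(\rho^3)$.
- For $k\ge4$, both $\tau_{1,k}$ and its derivative are $O((C\rho)^{(k-1)/2})$.

Since $\rho=O(t^{-1/4})$ by Theorem 3.4, we obtain
$$\dot\Delta=\frac{16\lambda}{3}a^2\|w\|^6+O(\rho^3)=\frac{\lambda\nu^6}{3\Delta^2}+O(t^{-3/4}).$$
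The function $y=\Delta t^{-1/3}$ is positive for large $t$ and satisfies
$$\frac{dy}{d\log t}=\frac13\Big(\frac{\lambda\nu^6}{y^2}-y\Big)+O(t^{-1/12}).$$
The main term is strictly decreasing in $y$ and vanishes at $\lambda^{1/3}\nu^2$, so $y$ converges to that value. Hence $a\sim\nu(\lambda t)^{1/6}/\sqrt2$.

Finally, $w=(T_1+o(1))/(2a)$, while $\bar w$ and $z$ are $O(t^{-1/4})=o(t^{-1/6})$. This gives both limits. ∎
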